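\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Sum-networks with locally few sources or terminals: construction and worst-case capacity analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study directed acyclic networks with unit-capacity edges in which every terminal is reachable from every source and demands the finite field sum of the sources. From $d$-regular graphs, Tripathy and Ramamoorthy obtained such \emph{sum-networks} with capacity $2/(d+2)$, in which no edge has more than $d+1$ sources upstream. We show that this is asymptotically the worst case: every sum-network with that property has a linear code of rate $2/(d+2+\lceil\sqrt{d+1}\,\rceil)$. If each edge may have either at most $d+1$ sources upstream or at most $d+1$ terminals downstream, their networks are no longer the worst. We construct networks whose capacities, with nonlinear codes allowed, approach $4/(3d+4)$. This value is the exact infimum when $d\le 2$ or when paths have at most three edges, and it is asymptotically exact in general as $d\to\infty$. As an application, we raise the general lower bound $2/m$ on the capacity to $(9/4-o(1))/m$ as $m\to\infty$, where $m$ is the smaller of the numbers of sources and terminals.
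\end{abstract}

\section{Introduction}
In network function computation, the terminals of a directed acyclic network must evaluate a function of messages generated at its sources \cite{appu}. With several terminals, the problem is rich even when the function is a finite field sum. For instance, deciding the solvability of these sum-networks is at least as hard as deciding it for multiple unicast \cite{RD12}. The difficulty is that partial sums reaching a node along different routes may share summands, which must not be counted twice.

Suppose that the edges have unit capacity and that each source has a path to each terminal. With two sources or two terminals, rate one is achievable \cite{R08}. With three of each it may not be \cite{RL13}, and the smallest capacity is $2/3$ \cite{RDS}. More generally, Rai, Dey and Shenvi \cite[Theorem 8]{RDS} achieved rate $2/m$, where $m\ge2$ is the smaller of the numbers of sources and terminals. They suspected that this is loose, but found no better scheme.

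In the other direction, Rai and Das \cite{RaiDas} realized every positive rational number as a capacity. Tripathy and Ramamoorthy \cite{TR14} generalized their construction by associating sum-networks with undirected graphs. Further small examples appear in \cite{DasRai}, and an extension to incidence structures appears in \cite{TR18}.

Reference \cite{TR14} is the closest to the present work. Its Construction~1, applied to a connected $d$-regular graph with $d\ge2$, gives capacity $2/(d+2)$ however large the graph is. The capacity is thus governed by a local quantity, the number $d+1$ of sources that reach a bottleneck edge. We ask how much further the capacity can be lowered when that quantity is held fixed. The bound $2/m$ is of no use here because $m$ is unrestricted, and forwarding all the sources guarantees only $1/(d+1)$.

\subsection{Main Contributions}
All results concern networks with unit-capacity edges and a path from each source to each terminal. They hold over every finite field.

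\noindent $\bullet$ If every edge has at most $d+1$ sources upstream, we give a linear code of rate $2/(d+2+\lceil\sqrt{d+1}\,\rceil)$. The construction of \cite{TR14} is therefore asymptotically extremal. It is exactly extremal if $d\le2$, or among networks whose paths have at most three edges.

\noindent $\bullet$ Sources and terminals play symmetric roles in \cite{R08,RDS}. The corresponding local condition is that each edge has at most $d_1+1$ sources upstream \emph{or} at most $d_2+1$ terminals downstream. Let
\begin{equation}\label{eq:lambda}
\lambda=1+\max\left\{\frac{d_1}{2},\ \frac{d_2}{2},\ \frac{3d_1d_2}{2(d_1+d_2)}\right\},
\end{equation}
where the last term is zero if $d_1d_2=0$. We show that the infimum of the capacity under this condition lies between $1/(\lambda+O(\sqrt\lambda))$ and $1/\lambda$. It equals $1/\lambda$ if $d_1,d_2\le2$, or if paths have at most three edges. The third term in \eqref{eq:lambda} comes from a new construction that couples many copies of the networks of \cite{TR14}.

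\noindent $\bullet$ We improve the bound of \cite{RDS} to $(9/4-o(1))/m$ as $m\to\infty$.

Section \ref{sec:setup} fixes the model. Section \ref{sec:main} presents the construction, its upper bound and the coding scheme. Section \ref{sec:comp} relates them to earlier results, and Section \ref{sec:concl} lists open questions.

\section{Problem formulation}\label{sec:setup}
Let $G$ be a finite directed acyclic multigraph with a set $S$ of sources, which have no incoming edges, and a set $T$ of terminals, which have no outgoing edges. We always assume that each source has a path to each terminal, and we discard edges lying on no such path. We call $G$ \emph{three-hop} if no path has more than three edges.

Fix a finite field $\mathcal A$. In an $(r,l)$ code, the sources hold independent uniform messages $X_s\in\mathcal A^r$. Each edge carries a vector in $\mathcal A^l$ computed from what is available at its tail, and each terminal computes $\sum_{s\in S}X_s$ without error. The capacity is the supremum of the rates $r/l$ of all codes, linear or not. Entropies are taken to base $|\mathcal A|$.

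For an edge $e$, let $A(e)$ be the set of sources upstream of $e$, and $B(e)$ the set of terminals downstream. Nodes are classified by the same two counts in \cite{RL13}. For integers $d_1,d_2\ge0$, let $\mathcal N(d_1,d_2)$ be the class of sum-networks in which every edge satisfies
\[
|A(e)|\le d_1+1\quad\text{or}\quad |B(e)|\le d_2+1 .
\]

When designing codes, we let different edges carry different numbers of symbols. That number divided by $r$ is the \emph{load} of the edge, and the rate is the reciprocal of the largest load. We use three standard facts.
\begin{itemize}
\item Time-sharing in rational proportions averages the loads.
\item A linear code over an extension of $\mathcal A$ is a linear code over $\mathcal A$ with the same loads.
\item Reverse all edges and exchange $S$ and $T$. Transposing the local coding matrices turns a linear code for either network into one for the other \cite[Section IV]{RD12}. This preserves the load of each edge.
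\end{itemize}

\section{Construction and worst-case capacity of a family of sum-networks}\label{sec:main}
\subsection{Construction}
We specify a three-hop network by listing node-disjoint \emph{bottleneck} edges $e$ with their sets $A(e)$ and $B(e)$. Each source in $A(e)$ has an edge to the tail of $e$. The head of $e$ has an edge to each terminal in $B(e)$, and we say that these terminals \emph{hear} $e$. Finally, a direct edge joins each source--terminal pair that is not connected through a bottleneck.

The \emph{gadget} of a simple graph $\widetilde G$ has a source $s_x$ and a terminal $t_x$ for each vertex or edge $x$. For each vertex $v$ it has a bottleneck $e_v$ with
\begin{align*}
A(e_v)&=\{s_v\}\cup\{s_g: g\ni v\},\\
B(e_v)&=\{t_v\}\cup\{t_g: g\ni v\}.
\end{align*}
With its direct edges, this is Construction~1 of \cite{TR14} without the terminal $t_\star$. We call $s_v$ the \emph{private} source of $e_v$. A \emph{flag} of $\widetilde G$ is a pair $(v,g)$ with $v$ an endpoint of the edge $g$.

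Let $d_1,d_2,J\ge1$. Let $\widetilde G_i$ be a $d_i$-regular simple graph for $i=1,2$, and let $F$ be the set of flags of $\widetilde G_2$. The network $G_J$ is built as follows.
\begin{enumerate}
\item Take $2^{J-1}|F|$ \emph{inner} copies of the gadget of $\widetilde G_1$. A \emph{mark} $\mu$ is a flag $(v,g)$ in one inner copy. It selects the source $s_\mu=s_g$ and the bottleneck $e_\mu=e_v$ of that copy.
\item A \emph{pattern of size $j$} assigns a list of $j$ marks to each flag in $F$, with all $j|F|$ marks in different inner copies. For every $j\in\{1,2,4,\dots,2^{J-1}\}$ and every pattern of size $j$, take one \emph{outer} copy of the gadget of $\widetilde G_2$.
\item In each outer copy, whenever its pattern assigns $\mu$ to the flag $(w,f)$, add $s_\mu$ to $A(e_w)$ and add $t_f$ to $B(e_\mu)$.
\item Add the direct edges.
\end{enumerate}
Inner bottlenecks still have $d_1+1$ sources, and outer bottlenecks still have $d_2+1$ terminals. Every other edge leaves a source or enters a terminal. Hence $G_J\in\mathcal N(d_1,d_2)$.

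\begin{example}
Let both graphs be a single edge, so that there are $2^J$ inner copies, each with three sources and three terminals. In an outer copy whose pattern has size $j$, each of the two bottlenecks receives $j$ extra sources from inner copies. The terminal that hears both also hears one inner bottleneck for each of these $2j$ sources.
\end{example}

\subsection{Upper bound on the capacity of $G_J$}
Fix any $(r,l)$ code. The first lemma is the argument of \cite[Lemmas 1 and 2]{TR14}.

\begin{lemma}\label{lem:sum}
The message on a bottleneck $e$ determines $\sum_{s\in A(e)}X_s$. Suppose that a terminal hears exactly $e_1,\dots,e_k$, and that no source lies in more than two of the sets $A(e_i)$. Then these $k$ messages determine the sum of the sources that lie in exactly two.
\end{lemma}
\begin{proof}
Set all sources outside $\bigcup_iA(e_i)$ to zero. The $k$ messages are unchanged, and the direct edges into the terminal carry constants. So the messages determine the sum over the union. Every bottleneck has a terminal that hears it alone, which gives the first statement. For the second, add the $k$ individual sums and subtract the sum over the union.
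\end{proof}

\begin{lemma}\label{lem:count}
Let $Y$ be the message on a bottleneck, and split its non-private sources into disjoint groups $\mathbf X_1,\dots,\mathbf X_d$. Then $l\ge r+\sum_i I(\mathbf X_i;Y)$.
\end{lemma}
\begin{proof}
Given all the groups, $Y$ determines the private source, so $H(Y|\mathbf X_1,\dots,\mathbf X_d)\ge r$. The groups are independent, so $I(\mathbf X_1,\dots,\mathbf X_d;Y)\ge\sum_iI(\mathbf X_i;Y)$. The two left sides add up to $H(Y)\le l$.
\end{proof}

For a graph edge $g=\{v,v'\}$ of an inner copy, let $X$ be the message of $s_g$, and let $Y,Y'$ be those on $e_v,e_{v'}$. They determine $X$ by Lemma~\ref{lem:sum}, and they are independent given $X$. Therefore
\begin{equation}\label{eq:pair}
I(X;Y)+I(X;Y')=r+I(Y;Y').
\end{equation}
The same reasoning applies to the gadget of a $d$-regular graph on its own. Summing Lemma~\ref{lem:count} over its vertices recovers the bound of \cite{TR14},
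\begin{equation}\label{eq:TR}
l/r\ge 1+d/2 .
\end{equation}

Returning to $G_J$, write $X_\mu$ and $Y_\mu$ for the messages of $s_\mu$ and $e_\mu$. For $1\le j\le2^J$, let $h(j)$ be the average of
\[
H(X_{\mu_1}+\dots+X_{\mu_j}\mid Y_{\mu_1},\dots,Y_{\mu_j})
\]
over all lists of $j$ marks in different inner copies. Messages of different inner copies are independent. Conditioning on the last summand thus shows that $h$ is nondecreasing, and clearly $0\le h\le r$. Averaging Lemma~\ref{lem:count} over the inner bottlenecks gives
\begin{equation}\label{eq:inner}
(l-r)/d_1\ge r-h(1).
\end{equation}

The next two lemmas show that what the inner bottlenecks save must be carried by the outer ones. In the first, adding an independent sum plays the role of reducing modulo a subspace, as is familiar from entropy sumset estimates \cite{Tao}. The inequality \eqref{eq:common} is a standard one from the study of common information, cf.\ \cite{HRSV}.

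\begin{lemma}\label{lem:double}
For $1\le j<2^J$, we have $2h(1)\le 2h(j+1)-h(j)$.
\end{lemma}
\begin{proof}
Take $j$ marks in different copies. Let $N$ be the sum of their sources and $U$ the list of their bottleneck messages. Take $X,Y,Y'$ as in \eqref{eq:pair} from a further copy, and put $Q=(X+N,U)$. Given $X$, the variable $Q$ is independent of $(Y,Y')$. Hence
\begin{align}
I(Q;X)&=I(Q;Y)+I(Q;X|Y)\nonumber\\
&\le I(Y;Y')+I(Q;Y|Y')+I(Q;X|Y)\nonumber\\
&\le I(Y;Y')+I(Q;X|Y')+I(Q;X|Y).\label{eq:common}
\end{align}
Since $(N,U)$ is independent of $(X,Y,Y')$ and $X$ is uniform,
\begin{align*}
I(Q;X)&=r-H(N|U),\\
I(Q;X|Y)&=H(X+N|U,Y)-H(N|U),
\end{align*}
and likewise for $Y'$. By \eqref{eq:pair}, $I(Y;Y')=r-H(X|Y)-H(X|Y')$. Substituting in \eqref{eq:common},
\begin{multline*}
H(X|Y)+H(X|Y')\le H(X+N|U,Y)\\+H(X+N|U,Y')-H(N|U).
\end{multline*}
Average over the marks, the further copy and its edge $g$.
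\end{proof}

\begin{lemma}\label{lem:outer}
For $j\in\{1,2,4,\dots,2^{J-1}\}$,
\[
2(l-r)/d_2\ge r+2h(j)-h(2j).
\]
\end{lemma}
\begin{proof}
Fix an outer copy with a pattern of size $j$, and an edge $f=\{w,w'\}$ of $\widetilde G_2$. Let $X$ be the message of $s_f$, and $W,W'$ those on $e_w,e_{w'}$. For the marks assigned to $(w,f)$, let $\mathbf X$ be the list of their sources, $N$ its sum, and $U$ the list of their bottleneck messages. Define $\mathbf X',N',U'$ from $(w',f)$.

The terminal $t_f$ hears exactly $W,U,W',U'$. Because the marks lie in different copies, the sources in $X,\mathbf X,\mathbf X'$ feed two of these bottlenecks each, and every other source feeds at most one. By Lemma~\ref{lem:sum}, $(W,U,W',U')$ determines $X+N+N'$.

Given $X$, the triples $(W,U,N)$ and $(W',U',N')$ depend on disjoint sets of sources, so they are independent. This has two consequences. First,
\begin{align}
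I(X;W,U)+I(X;W',U')&\ge I(X;W,U,W',U')\nonumber\\
&\ge I(X;X+N+N'|U,U')\nonumber\\
&=r-H(N+N'|U,U').\label{eq:first}
\end{align}
Second,
\[
H(N|X,W,U)=H(N|X,W,U,W',U',N')=0.
\]

Also, $U$ and $W$ are independent given $(X,\mathbf X)$, and $X$ is independent of $(N,U)$. Thus
\begin{align*}
I(X,\mathbf X;W)&\ge I(X,\mathbf X;W|U)\\
&\ge I(X;W|U)+I(N;W|X,U)\\
&=I(X;W,U)+H(N|U).
\end{align*}
Adding the corresponding inequality for $w'$ and using \eqref{eq:first},
\begin{multline*}
I(X,\mathbf X;W)+I(X,\mathbf X';W')\ge r+H(N|U)\\+H(N'|U')-H(N+N'|U,U').
\end{multline*}
The average of the right side over all patterns of size $j$ is $r+2h(j)-h(2j)$. Apply Lemma~\ref{lem:count} to each $e_w$, with one group $(X,\mathbf X)$ for each edge at $w$. Sum over $w$ and average over the patterns. The lemma follows because $\widetilde G_2$ has $d_2/2$ times as many edges as vertices.
\end{proof}

\begin{theorem}\label{thm:upper}
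For $d_1,d_2,J\ge1$, every $(r,l)$ code for $G_J$ satisfies
\[
\frac lr\ge 1+\Bigl(1-\frac1J\Bigr)\frac{3d_1d_2}{2(d_1+d_2)} .
\]
\end{theorem}
\begin{proof}
The differences $h(2j)-h(j)$ for $j=1,2,4,\dots,2^{J-1}$ add up to at most $r$. Choose $j$ whose difference $\delta$ is at most $r/J$. Since $h(j+1)\le h(2j)$, Lemma~\ref{lem:double} gives $h(1)\le h(j)/2+\delta$. By \eqref{eq:inner} and Lemma~\ref{lem:outer},
\begin{align*}
\frac{l-r}{d_1}+\frac{l-r}{d_2}&\ge r-\frac{h(j)}2-\delta+\frac{r+h(j)-\delta}{2}\\
&=\frac32(r-\delta)\ge\frac32\Bigl(1-\frac1J\Bigr)r .\qedhere
\end{align*}
\end{proof}

\subsection{Achievability scheme for $\mathcal N(d_1,d_2)$}
For regular graphs, the code of \cite{TR14} puts on each bottleneck its partial sum and about half of each shared source. We extend this idea to arbitrary networks. The obstacle is that an edge may be fed by other edges that have already discarded half of a source. Two routes can then deliver the same half.

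\subsubsection{Records and summaries}
Work over a large extension $\mathbb F$ of $\mathcal A$, with $X_s=(X_s',X_s'')\in\mathbb F^2$. Give the sources distinct nonzero elements $\theta_s\in\mathbb F$. The \emph{record} of a set $P\subseteq S$, with \emph{label} $\gamma\in\mathbb F$ and \emph{order} $\rho\ge1$, consists of the $|P|+\rho$ symbols
\[
X_s'+\gamma X_s''\ \ (s\in P),\qquad \sum_{s\in P}\theta_s^{\,i}X_s''\ \ (0\le i<\rho).
\]
The following computations are all linear.
\begin{enumerate}
\item[(R1)] A record determines $\sum_{s\in P}X_s$.
\item[(R2)] If $|P|\le\rho$, it determines each $X_s$ with $s\in P$, by solving a Vandermonde system.
\item[(R3)] For $P'\subseteq P$, a record of $P$ and the sources in $P\setminus P'$ determine the record of $P'$ with the same label and order.
\item[(R4)] Two records with different labels determine every source common to them.
\end{enumerate}

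A \emph{summary} of $A\subseteq S$ is based on a partition of $A$ into a possibly empty set $R$ and \emph{blocks} $P_1,\dots,P_k$. It lists $X_s$ for $s\in R$ and one record for each block. Each label $\gamma$ is issued only once in the network, for some set $C_\gamma$. We require
\begin{equation}\label{eq:label}
P\subseteq C_\gamma\subseteq A
\end{equation}
whenever a summary of $A$ has a block $P$ with label $\gamma$. A source $s$ starts with the summary that has $R=\{s\}$ and no blocks. All choices below depend only on the sets involved. So the operations are linear, and the number of labels is known before $\mathbb F$ is chosen.

\begin{lemma}\label{lem:peel}
Suppose we are given summaries of sets with union $A$, and a block $P\not\subseteq A$ of a further summary. Then we can compute the record of $P\setminus A$ with the label and order of $P$. Consequently, any collection of summaries determines the sum over the union of their sets.
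\end{lemma}
\begin{proof}
Let $\gamma$ be the label of $P$. Then $C_\gamma\not\subseteq A$, so by \eqref{eq:label} none of the given summaries uses $\gamma$. Each source in $P\cap A$ is therefore either listed explicitly or recovered by (R4). Now apply (R3). For the last statement, process the summaries in turn, using (R1) to add only the sources not yet counted.
\end{proof}

\subsubsection{Keeping summaries short}
Repeated merging can leave many small blocks, each costing extra symbols. We use (R2) to dissolve small blocks, and lower the order as blocks accumulate.

Fix a bound $a$ on the size of the summarized sets. A \emph{rule} is a nonnegative integer function $\rho(k,\beta)$, defined for $k\ge0$ and $0\le\beta\le a$, that is nonincreasing in both arguments. Put $\beta_i=|P_1|+\dots+|P_i|$, and call $\rho(k,\beta_k)$ the order of the summary. The summary \emph{follows} the rule if
\begin{equation}\label{eq:rule}
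|P_i|>\rho(i-1,\beta_{i-1})\qquad(1\le i\le k),
\end{equation}
all its records have order $\rho(k,\beta_k)$, and $|R|\le\rho(k,\beta_k)$. The rule is \emph{safe} if \eqref{eq:rule} and $\beta_k\le a$ imply $\rho(k,\beta_k)\ge1$. Taking $k=0$ shows that the summary at a source follows every safe rule.

\begin{lemma}\label{lem:merge}
From summaries of $A_1$ and $A_2$ that follow a safe rule, with $|A_1\cup A_2|\le a$, one can compute a summary of $A_1\cup A_2$ that follows it.
\end{lemma}
\begin{proof}
Number the summaries so that the order of the first is at most that of the second, and start from the first. We only append blocks, so the current order never increases. It stays positive because the rule is safe.

For each block $P\not\subseteq A_1$ of the second summary, compute the record of $P\setminus A_1$ by Lemma~\ref{lem:peel}. Its order is at least the current one. If $|P\setminus A_1|$ exceeds the current order, append this block with its old label. Otherwise, decode its sources by (R2) and put them in $R$.

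Next, add to $R$ the explicitly listed sources of the second summary that lie outside $A_1$. If $|R|$ now exceeds the current order, append $R$ as a block with a new label $\gamma$, set $C_\gamma$ equal to this block, and empty $R$. Finally, truncate all records to the final order. Conditions \eqref{eq:label} and \eqref{eq:rule} and the bound on $|R|$ hold by construction.
\end{proof}

The following claim is proved in the Appendix.
\begin{claim}\label{cl:rules}
Let $a\ge1$.
\begin{enumerate}
\item[(a)] There is a safe rule under which every summary has at most $a+1+\lceil\sqrt a\,\rceil$ symbols.
\item[(b)] If the positive integer $K$ satisfies $K\sum_{i=1}^K 1/i\ge a$, there is a safe rule under which every summary of a set $A$ has at most $|A|+K$ symbols.
\end{enumerate}
\end{claim}

\subsubsection{The network code}
Call a set $\Phi$ of edges \emph{initial} if it contains every edge upstream of any of its edges.

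\begin{lemma}\label{lem:front}
Let $\Phi$ be initial, with $|A(e)|\le a$ on $\Phi$ and $|B(e)|\le b$ off $\Phi$. There is a linear code with load at most $(a+1+\lceil\sqrt a\,\rceil)/2$ on $\Phi$ and at most $b$ off $\Phi$. The term $\lceil\sqrt a\,\rceil$ can be omitted if $a\le3$, or if every edge of $\Phi$ leaves a source or a node fed only by sources.
\end{lemma}
\begin{proof}
Each $e\in\Phi$ carries a summary of $A(e)$. In general these are computed in topological order by Lemma~\ref{lem:merge} and Claim~\ref{cl:rules}(a).

In the two special cases we use no rule. If $a\le3$, an edge with $|A(e)|<a$ lists all its sources, using at most $2(a-1)\le a+1$ symbols. An edge with $|A(e)|=a$ forwards an incoming summary of $A(e)$ if there is one. Otherwise its tail knows all these sources and sends one record of order one with a new label. In the other special case, every $e\in\Phi$ carries such a record of $A(e)$. Its tail can form it because a record of one source reveals that source.

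Now fix a terminal $t$. Let $D_t$ be the set of nodes having a path to $t$, possibly empty, that avoids $\Phi$. On any path from a source $s$ to $t$, the edges of $\Phi$ come first. So either $s\in D_t$, or $s\in A(e)$ for some $e\in\Phi$ with head in $D_t$. The summaries held in $D_t$ thus cover $S$.

By Lemma~\ref{lem:peel}, the required sum is a linear function of these summaries. It is therefore a sum of vectors in $\mathbb F^2$, one computable at each node of $D_t$. Add these vectors along a tree directed towards $t$ that avoids $\Phi$. Doing this separately for each terminal puts at most $2|B(e)|$ symbols on an edge $e\notin\Phi$.
\end{proof}

\begin{theorem}\label{thm:code}
Let $\eta=\frac12\lceil\sqrt{\max\{d_1,d_2\}+1}\,\rceil$. Every network in $\mathcal N(d_1,d_2)$ has a linear code of rate $1/(\lambda+\eta)$. If the network is three-hop, or if $d_1,d_2\le2$, it has one of rate $1/\lambda$.
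\end{theorem}
\begin{proof}
Let $\Phi$ consist of the edges that have $|A(e)|\le d_1+1$ and do not enter a terminal. It is initial, and all other edges have $|B(e)|\le d_2+1$. Its complement is initial in the reverse network. Apply Lemma~\ref{lem:front} in both networks and transpose the second code. We get two codes whose loads on and off $\Phi$ are at most
\[
\bigl(1+\tfrac{d_1}2+\eta,\ 1+d_2\bigr)\quad\text{and}\quad\bigl(1+d_1,\ 1+\tfrac{d_2}2+\eta\bigr).
\]
Use the first if $d_1\ge2d_2$, and the second if $d_2\ge2d_1$. Otherwise use the first for a fraction $\tau=(2d_1-d_2)/(d_1+d_2)$ of the time and the second for the rest. Then
\[
d_1\Bigl(1-\frac\tau2\Bigr)=d_2\,\frac{1+\tau}2=\frac{3d_1d_2}{2(d_1+d_2)} .
\]
In each case, every load is at most $\lambda+\eta$.

If $d_1,d_2\le2$, the first special case of Lemma~\ref{lem:front} removes $\eta$. Suppose instead that the network is three-hop. An edge of $\Phi$ does not enter a terminal, so it leaves a source or a node fed only by sources. An edge off $\Phi$ either enters a terminal or has at least two sources upstream. In the latter case it does not leave a source, so its head feeds only terminals. The second special case therefore applies in both networks.
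\end{proof}

\begin{corollary}\label{cor:main}
The infimum of the capacities of the networks in $\mathcal N(d_1,d_2)$ lies between $1/(\lambda+\eta)$ and $1/\lambda$. It equals $1/\lambda$ if $d_1,d_2\le2$. The infimum over the three-hop networks of the class equals $1/\lambda$ for all $d_1,d_2$.
\end{corollary}
\begin{proof}
The lower bounds are Theorem~\ref{thm:code}. The gadgets of a $d_1$-regular and of a $d_2$-regular graph are three-hop members of the class. By \eqref{eq:TR}, they account for the first two terms in \eqref{eq:lambda}. When $d_1d_2>0$, Theorem~\ref{thm:upper} with $J\to\infty$ accounts for the third.
\end{proof}

\begin{remark}\label{rem:deep}
For linear codes, some correction to $\lambda$ is necessary in general. For each $d\ge3$, the Appendix gives a network with $|A(e)|\le d+1$ on all edges whose linear codes have rate at most $(2d-1)/(d^2+2d-2)$. This is less than $2/(d+2)$.
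\end{remark}

\section{Comparison with existing results}\label{sec:comp}
A network with $|A(e)|\le d+1$ on all edges lies in $\mathcal N(d,0)$, where $\lambda=1+d/2$. By Theorem~\ref{thm:code}, no such network can lower the capacity $2/(d+2)$ of \cite{TR14} by more than a factor $1+O(d^{-1/2})$. A three-hop network cannot lower it at all. In particular, replacing graphs by the incidence structures of \cite{TR18} gains nothing in this measure, in any characteristic.

In $\mathcal N(d,d)$ we have $1/\lambda=4/(3d+4)$. Here the networks $G_J$ do improve on \cite{TR14}, by a factor that tends to $3/2$ as $d$ and $J$ grow. Theorem~\ref{thm:code} shows that this limiting factor is optimal.

\begin{example}
Suppose that every edge has at most two sources upstream or at most two terminals downstream. This is the local form of the hypothesis of \cite{R08}. The class contains the network of capacity $2/3$ from \cite{RL13,RDS}, but the largest rate guaranteed throughout the class is exactly $4/7$. With three in place of two it is exactly $2/5$, whereas Construction~1 of \cite{TR14} on a cycle has capacity $1/2$.
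\end{example}

\begin{example}
It is observed in \cite{TR14} that no fixed minimum cut guarantees rate one. Within $\mathcal N(d_1,d_2)$, replacing each edge by $\alpha$ parallel edges guarantees rate one whenever $\alpha\ge\lambda+\eta$, for any number of sources and terminals. If $\alpha<\lambda$, it fails for some member of the class.
\end{example}

The summaries also improve the bound of \cite{RDS}, with no local assumption. We combine them with a code that compares nearly equal sets through a common syndrome, an idea familiar from \cite{KM} and from set reconciliation \cite{MTZ}.

\begin{theorem}\label{thm:global}
Let $m=\min\{|S|,|T|\}\ge3$, and let $K$ be the least positive integer with $K\sum_{i=1}^K1/i\ge m$, so that $K=O(m/\log m)$. The network has a linear code of rate
\[
\frac{3}{m+\lfloor m/3\rfloor+K}=\frac{9/4-o(1)}{m}.
\]
\end{theorem}
\begin{proof}
By reversal we may assume $|S|=m$. In the first code, every edge carries a summary under the rule of Claim~\ref{cl:rules}(b) with $a=m$. The load on $e$ is at most $(|A(e)|+K)/2$, and the terminals decode by Lemma~\ref{lem:peel}.

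In the second code, $X_s\in\mathbb F$. Put $k=\lfloor m/3\rfloor$ and $x_e=m-|A(e)|$, and call $e$ \emph{large} if $x_e\le k$. A large edge carries $\sum_{s\in A(e)}\theta_s^{\,i}X_s$ for $0\le i<x_e+k$. Any other edge carries all its sources.

A node with no large incoming edge knows all its sources. Otherwise, fix a large incoming edge $e$. For another large incoming edge $e'$, the symmetric difference of $A(e)$ and $A(e')$ has size at most
\[
x_e+x_{e'}\le\min\{x_e,x_{e'}\}+k.
\]
Subtracting corresponding symbols gives a Vandermonde system that reveals all sources in this difference. The node thus knows all its sources outside $A(e)$. It adds their contributions to the symbols of $e$ to form its outgoing messages. At a terminal, the symbol with $i=0$ is the required sum.

Use the first code two thirds of the time and the second for the rest. A large edge has load at most $(m+k+K)/3$. Any other edge has load at most $(2(m-k-1)+K)/3$, which is no greater because $3k\ge m-2$.
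\end{proof}

References \cite{RaiDas,TR14,DasRai} ask how small a sum-network of capacity $p/q>0$ can be. By Theorem~\ref{thm:global}, it needs at least $(9/4-o(1))\,q/p$ sources, and as many terminals, as $q/p\to\infty$.

\section{Conclusions and future work}\label{sec:concl}
We have determined the worst-case capacity of sum-networks in which each edge has few sources upstream or few terminals downstream. The answer is exact for three-hop networks and for $d_1,d_2\le2$, and asymptotically exact otherwise. We do not know the true order of the correction $\eta$, or whether Remark~\ref{rem:deep} extends to nonlinear codes. The networks $G_J$ are very large, and it would be useful to have small ones with the same behaviour. Finally, we do not claim that the constant $9/4$ is optimal.

\section*{Appendix}
\noindent{\it Proof of Claim \ref{cl:rules}.}

A summary of $A$ with $k$ blocks and order $\rho$ has
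\[
\beta_k+k\rho+2|R|=|A|+k\rho+|R|
\]
symbols, where $|R|\le\rho$.

(a) Put $D=\lceil\sqrt a\,\rceil+1$ and $L=a+D$, so that $L<D^2$. Take $\rho(k,\beta)=\lfloor(L-\beta)/(k+2)\rfloor$. The length is at most $\beta_k+(k+2)\rho\le L$. Since $|P_i|$ is an integer, \eqref{eq:rule} gives $|P_i|>(L-\beta_{i-1})/(i+1)$, that is,
\[
(i+1)(L-\beta_i)<i\,(L-\beta_{i-1}).
\]
Hence $(k+1)(L-\beta_k)\le L<D^2$. As $L-\beta_k\ge D$, we get $k+2\le D\le L-\beta_k$. So the rule is safe.

(b) Take $\rho(k,\beta)=\lfloor K/(k+1)\rfloor$. The length is at most $|A|+(k+1)\rho\le|A|+K$. By \eqref{eq:rule}, $|P_i|>K/i$, so $K$ blocks would hold more than $a$ sources. Thus $k+1\le K$, and the rule is safe. \hfill$\square$

\medskip
\noindent{\it Proof of the statement in Remark \ref{rem:deep}.}

Take a $d$-regular simple graph, with a source $s_g$ for each edge $g$. For each vertex $v$, let the $d$ sources $s_g$ with $g\ni v$ feed an edge $c_v$. For $i=1,2$, let the head of $c_v$ and a new private source feed an edge $e_{v,i}$. Include a terminal hearing each of the following sets:
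\begin{itemize}
\item $\{e_{v,i}\}$, for all $v$ and $i$;
\item $\{e_{v,1},e_{v,2}\}$, for all $v$;
\item $\{e_{v,i},e_{v',i}\}$, for all adjacent $v,v'$ and all $i$.
\end{itemize}
Join the unconnected source--terminal pairs directly. Every edge has at most $d+1$ sources upstream. Lemma~\ref{lem:sum} holds for the edges $e_{v,i}$ with the same proof.

Fix a linear $(r,l)$ code. Let $V_{v,i}$ be the space of linear forms computable from $e_{v,i}$ that do not involve its private source. These forms are computable from $c_v$, so $\dim(V_{v,1}+V_{v,2})\le l$. Since $e_{v,i}$ determines its own partial sum, $\dim V_{v,i}\le l-r$.

Let $M_{v,i,g}\subseteq V_{v,i}$ consist of the forms in $X_g$ alone. For $g=\{v,v'\}$, the edges $e_{v,i}$ and $e_{v',i}$ determine $X_g$ and share no other source. Hence $\dim M_{v,i,g}+\dim M_{v',i,g}\ge r$. Put
\[
M_v=\bigoplus_{g\ni v}(M_{v,1,g}+M_{v,2,g}),
\]
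and let $\delta_v$ be its codimension in $V_{v,1}+V_{v,2}$. Then
\[
\delta_v\le\sum_{i=1}^2\Bigl(\dim V_{v,i}-\sum_{g\ni v}\dim M_{v,i,g}\Bigr),
\]
so the average of $\delta_v$ is at most $2l-(d+2)r$.

By Lemma~\ref{lem:sum}, $e_{v,1}$ and $e_{v,2}$ determine $\sum_{g\ni v}X_g$. Their private sources cannot cancel, so the $r$ coordinates of this sum lie in $V_{v,1}+V_{v,2}$. Their span meets $M_v$ in dimension at least $r-\delta_v$, and this intersection projects injectively into each of the $d$ summands of $M_v$. Thus $l\ge d(r-\delta_v)+\delta_v$. Averaging over $v$ gives
\[
l\ge dr-(d-1)\bigl(2l-(d+2)r\bigr),
\]
which is $(2d-1)\,l\ge(d^2+2d-2)\,r$. \hfill$\square$

\end{document}
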